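\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ntr}{\overline{\operatorname{tr}}_B}
\newcommand{\swap}{\mathrm{SWAP}}
\newcommand{\dep}{\Phi_{\mathrm{dep}}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\bigo}{\mathcal{O}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title{Nearly Optimal Certification of $d$-Dimensional\\ Quantum Channels in Diamond Distance}
\author{Claude}
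\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In quantum channel certification, a tester knows a hypothesis channel $\Phi_0$ and may query an unknown channel $\Phi$. It must decide whether $\Phi=\Phi_0$ or the two are $\eps$-far in diamond distance. We show that for channels on a $d$-dimensional system, and $\eps$ below a universal constant, the worst-case query complexity is
\[
\widetilde\Theta\bigl(d^{8/3}/\eps^2\bigr),
\]
where the tilde hides $\mathrm{polylog}(d/\eps)$ factors. The upper bound needs only a collective measurement on copies of the Choi state. It improves on the $\bigo(d^3/\eps^2)$ bound that follows from state certification. The lower bound holds against testers with arbitrary ancillas, quantum memory and adaptivity.

More generally, for input dimension $a$ and output dimension $b\ge2$, certifying the completely depolarizing channel takes $\widetilde\Theta((a^{5/3}b+a^2)/\eps^2)$ queries. When $b\ge a^{2/3}$, no hypothesis is harder by more than logarithmic factors. Our main tool is a bound on all higher derivatives of the acceptance probability of an adaptive tester. It plays the role for channels that the quantum Ingster--Suslina method plays for states.
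\end{abstract}

\tableofcontents

\section{Introduction}

Certification is the task of checking that a quantum device matches its specification. For a device that prepares a $d$-dimensional state, the cost is well understood. In the worst case it is $\Theta(d/\eps^2)$ copies \cite{OW15,BOW19}, and the maximally mixed state is a hardest hypothesis. O'Donnell and Wadhwa \cite{OWa25} gave nearly tight bounds for each individual hypothesis. Their quantum Ingster--Suslina method also reduces the worst-case lower bound to a short second-moment calculation.

A gate, a memory or a communication link has an input as well as an output, and is described by a channel. The usual standard of correctness is the diamond distance, which bounds the error on every input. Two new difficulties appear. A defect may be confined to a small unknown subspace of inputs, so that it is barely visible on a typical input. Moreover, a tester can search for that subspace adaptively and coherently. Its data are then not a tensor power of any state, and the second-moment calculation no longer applies.

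For a unitary hypothesis the optimal cost is known \cite{JO26,CWZ26}. For a general noisy hypothesis, nearly tight bounds are known against nonadaptive testers with incoherent measurements \cite{FFGO23,RAS24}. We study the unrestricted problem.

\begin{center}
\emph{How many queries does it take to certify a quantum channel\\ when the tester may use entanglement, quantum memory and adaptivity?}
\end{center}

\subsection{Our Results}

Throughout, channels have input dimension $a\ge1$ and output dimension $b\ge2$. The completely depolarizing channel is $\dep(\rho)=\tr(\rho)I/b$. The symbols $\widetilde\bigo,\widetilde\Omega,\widetilde\Theta$ hide powers of $\log(ab/\eps)$, and $\eps_0>0$ is a universal constant.

\begin{definition}[Channel Certification]
An \emph{$n$-query tester} applies an unknown channel $\Phi$ $n$ times in sequence. Before, between and after the queries it may perform arbitrary quantum operations, with a memory of any size. It then accepts or rejects. The tester \emph{$\eps$-certifies} a known channel $\Phi_0$ if it accepts with probability at least $2/3$ when $\Phi=\Phi_0$, and rejects with probability at least $2/3$ whenever $\|\Phi-\Phi_0\|_\diamond\ge\eps$.
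\end{definition}

\begin{theorem}[Main Result]\label{thm:main}
Let $a=b=d\ge2$ and $0<\eps\le\eps_0$. Every channel can be $\eps$-certified with $\widetilde\bigo(d^{8/3}/\eps^2)$ queries. Every tester that $\eps$-certifies $\dep$ makes $\widetilde\Omega(d^{8/3}/\eps^2)$ queries.
\end{theorem}

For comparison, learning the channel takes $\Theta(d^4/\eps^2)$ queries \cite{MB25,CZY26}. The best earlier upper bound for certification that we know of is $\bigo(d^3/\eps^2)$, obtained by applying the Hilbert--Schmidt test of \cite{BOW19} to the Choi state. Theorem~\ref{thm:main} is the case $a=b$ of the next statement.

\begin{theorem}[General Dimensions; see Theorems~\ref{thm:lower} and~\ref{thm:upper}]\label{thm:general}
Let $0<\eps\le\eps_0$. The query complexity of $\eps$-certifying $\dep$ is
\begin{equation}
\widetilde\Theta\left(\frac{a^{5/3}b+a^2}{\eps^2}\right).
\end{equation}
Every channel can be $\eps$-certified with $\widetilde\bigo((a^{5/3}b+a^2\sqrt b)/\eps^2)$ queries. In particular, if $b\ge a^{2/3}$, the worst-case complexity is $\widetilde\Theta(a^{5/3}b/\eps^2)$.
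\end{theorem}

Our testers only measure copies of the Choi state. So when $b\ge a^{2/3}$, adaptivity and the freedom to choose inputs save at most logarithmic factors in the worst case.

The hardness is not special to $\dep$. For any known channel $\Phi'$, one query to $\Phi$ simulates one query to $\frac12\Phi'+\frac12\Phi$. Hence for $\eps\le\eps_0/2$ the same lower bound holds for every hypothesis of the form $\frac12\Phi'+\frac12\dep$.

The proof also settles the average-case version of the problem up to logarithms.

\begin{theorem}[Average-Case Distance]\label{thm:choi}
Let $0<\eps\le\eps_0$, and measure distance by the trace norm between Choi states. The worst-case query complexity of $\eps$-certification is $\widetilde\Theta(ab/\eps^2)$.
\end{theorem}

We do not determine the hardest hypothesis for diamond distance when $b<a^{2/3}$, nor the complexity of each individual hypothesis. We have not optimized the logarithms, and we make no claim about running time.

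\subsection{Related Work}

\paragraph{State Certification.}
Besides the works above, nearly instance-optimal bounds are known for unentangled measurements \cite{CLO22,CHLL22}. Our upper bound uses eigenvalue bucketing, as do \cite{CLO22,OWa25}. Our main hard instance hides a random perturbation of the maximally mixed state, of the kind used in \cite{OW15,CHLL22,OWa25}, in a random subspace of inputs.

\paragraph{Channel Certification.}
Fawzi, Flammarion, Garivier and Oufkir \cite{FFGO23} studied $\dep$ with incoherent measurements. In their model they obtained $\widetilde\Theta(a^2b^{3/2}/\eps^2)$ for nonadaptive testers and $\Omega(a^2b/\eps^2)$ for adaptive ones. For $a=b$, Theorem~\ref{thm:main} therefore separates general testers polynomially from adaptive testers in their model.

Rosenthal, Aaronson, Subramanian, Datta and Gur \cite{RAS24} proved an $\Omega(\sqrt a/\eps)$ lower bound for every hypothesis against general testers. They also gave an $\widetilde\bigo(a^2b^{3/2}/\eps^2)$ upper bound and studied average-case distances. For a unitary hypothesis, coherent testers need $\Theta(\sqrt d/\eps)$ queries \cite{JO26,CWZ26}. Ghosh, Jackson and Datta \cite{GJD26} recently proved further lower bounds for $\dep$. We do not use their results and have not made a model-by-model comparison, so parts of our lower bounds may overlap with theirs.

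\paragraph{Techniques.}
The form of our derivative bound is modelled on iterated noncommutative Khintchine inequalities, which control a matrix chaos by the norms of its flattenings \cite{HP93,BLNvH25}. Row and column variances play a similar role in noncommutative martingale inequalities \cite{JX03}. Truncated expansions by repeated integration by parts are standard in random matrix theory; see, for example, \cite{KKP96}. We combine tests using the idea behind the quantum OR lemma of Harrow, Lin and Montanaro \cite{HLM17}.

\section{Technical Overview}

This section is informal and ignores logarithms. Suppose $\Phi$ agrees with $\dep$ except on a random $k$-dimensional subspace of inputs, where it has a random defect of size $\eps$. There are two natural tests.

A \emph{global} test estimates the Hilbert--Schmidt distance between the Choi states. It costs $a^2b/(k\eps^2)$ queries.

A \emph{scan} tests each of about $e^{ak}$ candidate subspaces, reusing the same copies. A fraction $k/a$ of the copies falls in a given subspace, and these must be tested in dimension $kb$ with false-alarm probability $e^{-ak}$. This costs $(a^{3/2}b\sqrt k+a^2)/\eps^2$ queries.

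For large $b$ the two costs meet at $k=a^{1/3}$, where both equal $a^{5/3}b/\eps^2$.

\subsection{Prior Testing Lower Bounds}

For a random state $\rho$ with independent copy $\rho'$, the method of \cite{OWa25} gives
\[
\bigl\|\E\rho^{\otimes n}-\sigma^{\otimes n}\bigr\|_1^2\le \E\bigl[\tr(\sigma^{-1}\rho\rho')^n\bigr]-1 .
\]
For channels, this meets two obstacles. First, the $n$th power comes from independence of the copies, which adaptive inputs destroy. Second, the second moment is too large even for a tester that repeats one fixed input. With exponentially small probability that input lies close to the hidden subspace, and this event dominates. One would like to condition it away, but the inputs of a coherent tester have no classical record on which to condition.

\subsection{Our Lower Bound}

\paragraph{Derivatives of Adaptive Testers.}
The acceptance probability of a tester is a polynomial $p$ in the Choi operator. At a sufficiently noisy channel, its $q$th derivative is a $q$-fold sum of operators on the environments of the queries. In each index this sum is a martingale.

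Variance bounds cannot be iterated, because a later input may be correlated with the inner sums. We show that each martingale is bounded in \emph{operator norm} on a subspace containing almost all of the state. To do so, we exponentiate the increments. The ordered product of the exponentials is unitary for imaginary parameters, and for small complex parameters it has bounded effect on the state. Bernstein's inequality for polynomials turns these two facts into the desired bound, which can then be iterated.

\paragraph{Penalizing Lucky Testers.}
We replace conditioning by a small loss: an input in the hidden subspace aborts the experiment with probability $\gamma\approx a/(nk)$. This can only lower the acceptance probability. In the derivative bound, it allows even a tester that knows the subspace only about $nk/a$ queries inside it.

\paragraph{A Truncated Expansion.}
Our perturbation is $XHX^\dagger$, where the Gaussian matrix $X$ specifies the subspace and the Gaussian matrix $H$ is the defect. We integrate by parts repeatedly and stop at logarithmic order. The fully contracted terms are small below the cost of the global test. The remaining terms decay geometrically below the cost of the scan.

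\subsection{Upper Bound}

We show that every channel far from $\Phi_0$ is caught by one of the two tests. If the global test does not apply, the distance is witnessed by two low-rank input projectors. We choose them from a net and bucket the eigenvalues of the compressed hypothesis. Adding known noise then turns each candidate into an instance of mixedness testing. A single measurement performs the OR of all these tests.

\subsection*{Organization}
Section~\ref{sec:prelim} collects the facts we cite. Section~\ref{sec:method} proves the derivative bound. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the lower and upper bounds.

\section{Preliminaries}\label{sec:prelim}

Let $A=\C^a$ and $B=\C^b$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_1,\|\cdot\|_2$ for the trace and Hilbert--Schmidt norms. Identity tensor factors are often omitted. We put $\ntr=\tr_B/b$. The letters $c,C$ denote positive universal constants that may change between occurrences.

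Fix a basis $Z_1,\dots,Z_{b^2-1}$ of the traceless Hermitian matrices on $B$, with $\tr(Z_\beta Z_{\beta'})=b\,\delta_{\beta\beta'}$. Then
\begin{equation}\label{eq:S}
S:=\frac1b\sum_\beta Z_\beta\otimes Z_\beta=\swap_B-\frac Ib,\qquad \sum_\beta Z_\beta^2=(b^2-1)I .
\end{equation}

\subsection{Distances and State Testing}

The Choi operator of a channel is $J(\Phi)=\sum_{x,y}\ket x\bra y\otimes\Phi(\ket x\bra y)$. It is positive semidefinite and satisfies $\tr_BJ(\Phi)=I$. One query prepares the Choi state $J(\Phi)/a$. We use the formula \cite[Chapter 3]{Wat18}
\begin{equation}\label{eq:diamond}
\|\Phi-\Phi_0\|_\diamond=\max_\omega\bigl\|\sqrt\omega\,(J(\Phi)-J(\Phi_0))\sqrt\omega\bigr\|_1,
\end{equation}
where $\omega$ ranges over states on $A$.

\begin{fact}[\cite{BOW19,OW15}]\label{fact:states}
For any known state $\sigma$, $\bigo(1/\eps^2)$ copies suffice to distinguish $\rho=\sigma$ from $\|\rho-\sigma\|_2\ge\eps$ with error probability $0.01$. For $\eps\le1/2$, distinguishing $\rho=I/b$ from $\|\rho-I/b\|_1\ge\eps$ with error probability $1/3$ requires $\Omega(b/\eps^2)$ copies.
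\end{fact}

\subsection{Weak Schur Sampling}

Weak Schur sampling on $(\C^D)^{\otimes N}$ measures the isotypic component for the symmetric group. Its outcome is a Young diagram $\lambda$ with $N$ boxes and at most $D$ rows. On $\rho^{\otimes N}$, the law of $\lambda$ depends only on the spectrum $\alpha$ of $\rho$, and is denoted $\mathrm{SW}^N(\alpha)$. The \emph{content} of a box is its column number minus its row number.

\begin{fact}[\cite{Juc74}]\label{fact:jucys}
The operators $\mathsf J_j=\sum_{i<j}\swap_{ij}$, $1\le j\le N$, commute and preserve each isotypic component. On a joint eigenvector in the component $\lambda$, their eigenvalues list the contents of the boxes of $\lambda$. Moreover, $\prod_j(r+\mathsf J_j)=\sum_{\pi\in S_N}r^{\mathrm{cycles}(\pi)}\pi$.
\end{fact}

\begin{fact}[{\cite[Theorem 1.11]{OW16}}]\label{fact:coupling}
If $\alpha$ majorizes $\alpha'$, then $\lambda\sim\mathrm{SW}^N(\alpha)$ and $\lambda'\sim\mathrm{SW}^N(\alpha')$ can be coupled so that $\lambda$ always majorizes $\lambda'$.
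\end{fact}

\subsection{Gaussian Matrices}\label{sec:gauss}

Let $1\le k\le a/16$ and $\eta>0$. Let $X\in\C^{a\times k}$ have independent complex Gaussian entries with mean zero and $\E|X_{xl}|^2=1/a$. Put $\kappa=\eta^2/(kb)$. Let $H_0$ be an independent GUE matrix on $\C^k\otimes B$, scaled so that $\E[H_0\otimes H_0]=\kappa\,\swap$, and set $H=H_0-\ntr(H_0)\otimes I$. Then
\begin{equation}\label{eq:cov}
\ntr H=0,\qquad \E[H\otimes H]=\kappa\,\swap_{\C^k}\otimes S .
\end{equation}

\begin{fact}\label{fact:gauss}
The singular values of $X$ lie in $(1/2,3/2)$ except with probability $Ce^{-ca}$. We have $\|H\|<6\eta$ and $\|H\|_2^2\ge\eta^2kb/2$ except with probability $Ce^{-ck}$.
\end{fact}

The operator-norm statements follow from the standard Wishart and GUE tail bounds \cite[Section 6.2]{AS17} and $\|H\|\le2\|H_0\|$. For the last one, $\|H\|_2^2/\kappa$ is a $\chi^2$ variable with $k^2(b^2-1)$ degrees of freedom.

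\section{A Derivative Bound for Adaptive Testers}\label{sec:method}

Fix an $n$-query tester. Let $E$ be a copy of $A\otimes B$, and define the isometry
\[
V_0:A\to B\otimes E,\qquad V_0\ket x=b^{-1/2}\sum_i\ket i_B\ket{x,i}_E .
\]
It satisfies $V_0^\dagger OV_0=\ntr O$ for every operator $O$ on $E$. For $M\ge0$ on $E$, let
\[
\Phi_M(\rho)=\tr_E\bigl(M^{1/2}V_0\rho V_0^\dagger M^{1/2}\bigr).
\]
Then $J(\Phi_M)=M^{\mathsf T}/b$. The map $\Phi_M$ is a channel when $\ntr M=I$, and $\Phi_I=\dep$.

Purify the tester, so that it starts in a unit vector, applies isometries between queries, and ends with an accepting effect $0\le T\le I$. Answer its $j$th query with $V_0$, keeping the environment in a new register $E_j$. If $\Psi^0$ is the final vector, the acceptance probability on a channel $\Phi_M$ is
\begin{equation}\label{eq:p}
p(M)=\bra{\Psi^0}\,T\otimes M^{\otimes n}\,\ket{\Psi^0}.
\end{equation}
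This formula defines a polynomial on all matrices $M$. It is monotone: $0\le M\le M'$ implies $p(M)\le p(M')$. We regard the $q$th derivative as a linear functional $\partial^qp(M)[W]$ of an operator $W$ on $E^{\otimes q}$. The $q$ tensor factors are called \emph{slots}.

Call $M$ \emph{admissible} if $M\ge I/2$ and $R:=I-\ntr M\ge0$. The operator $R$ on $A$ describes the probability that a query aborts. Define the weight
\begin{equation}
w=(I/n+R)^{-1/2}.
\end{equation}

\begin{definition}[Flattenings]
Each slot of $W$ is declared \emph{centered} or \emph{plain}. A slot may be declared centered only if applying $\ntr$ in that slot annihilates $W$. A centered slot has three \emph{flattenings}, which are linear maps on operators $O=\sum_\beta O_\beta\otimes Z_\beta$:
\[
\mathrm{op}(O)=O,\qquad
\mathrm{col}(O)=\sum_\beta O_\beta w\otimes\ket\beta,\qquad
\mathrm{row}(O)=\sum_\beta wO_\beta\otimes\bra\beta .
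\]
A plain slot has the single flattening $O\mapsto nO$. Let $\|W\|_*$ be the largest operator norm obtained by applying one flattening in each slot.
\end{definition}

\begin{theorem}[Derivative Bound]\label{thm:deriv}
For every $n$-query tester, admissible $M$, $q\ge1$, and operator $W$ on $E^{\otimes q}$,
\begin{equation}
\bigl|\partial^qp(M)[W]\bigr|\le\bigl(Cq^3\log(nab)\bigr)^q\,\|W\|_* .
\end{equation}
\end{theorem}

For the proof, let $V=M^{1/2}V_0$. It is a contraction, since $V^\dagger V=I-R$. Let $\Psi_j$ be the vector obtained after $j$ queries answered with $V$, so $\|\Psi_j\|\le1$. For an operator $O$ on $E$, write $\widetilde O=M^{-1/2}OM^{-1/2}$. Differentiating \eqref{eq:p} gives
\begin{equation}\label{eq:derivative}
\partial^qp(M)[W]=\sum_{j_1,\dots,j_q\ \mathrm{distinct}}\bra{\Psi_n}\,T\otimes\widetilde W_{j_1\cdots j_q}\,\ket{\Psi_n},
\end{equation}
where the tilde is applied in every slot and slot $u$ acts on $E_{j_u}$.

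\subsection{Bounding One Martingale}

Write $E_{\le j}=E_1\otimes\dots\otimes E_j$. Let $\mathcal K,\mathcal K'$ be finite-dimensional auxiliary spaces.

\begin{lemma}\label{lem:martingale}
Let $j\le n$. For $i\le j$, let $\Delta_i:E_{\le i}\otimes\mathcal K\to E_{\le i}\otimes\mathcal K'$ be centered in the factor $E_i$. Suppose its three flattenings in that factor have norm at most $K$. Let $\widetilde\Delta_i$ denote the result of applying the tilde in $E_i$.

For every integer $L\ge1$, there is an operator $\widehat Y:E_{\le j}\otimes\mathcal K\to E_{\le j}\otimes\mathcal K'$ with $\|\widehat Y\|\le8LK$ such that, for all unit vectors $v\in\mathcal K$,
\begin{equation}
\Bigl\|\Bigl(\sum_{i\le j}\widetilde\Delta_i-\widehat Y\Bigr)(\Psi_j\otimes v)\Bigr\|\le16L2^{-L}K .
\end{equation}
\end{lemma}

\begin{proof}
On $E_{\le i}\otimes(\mathcal K\oplus\mathcal K')$, form the Hermitian operator
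\[
G_i=\begin{pmatrix}0&\widetilde\Delta_i^\dagger\\ \widetilde\Delta_i&0\end{pmatrix}.
\]
Its norm is at most $2K$. Let $V$ act on the $i$th query. Centering gives $V^\dagger G_iV=0$. The column bound gives
\[
V^\dagger\widetilde\Delta_i^\dagger\widetilde\Delta_iV=\ntr(\Delta_i^\dagger M^{-1}\Delta_i)\le2\,\ntr(\Delta_i^\dagger\Delta_i)\le2K^2w^{-2}.
\]
The row bound gives the same inequality for $\widetilde\Delta_i\widetilde\Delta_i^\dagger$. Hence $V^\dagger G_i^2V\le2K^2w^{-2}$.

Let $\theta\in\C$ with $|\theta|\le1/(4K)$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
\begin{equation}\label{eq:onestep}
V^\dagger e^{2\operatorname{Re}(\theta)G_i}V\le I-R+8|\theta|^2K^2(I/n+R)\le(1+1/n)I .
\end{equation}
Define $U(\theta)=e^{\theta G_j}\cdots e^{\theta G_1}$. The operator $G_i$ commutes with everything that happens after query $i$, so its exponential may be applied immediately after that query. By \eqref{eq:onestep}, each query followed by its exponential multiplies the squared norm by at most $1+1/n$. Thus
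\[
\|U(\theta)(\Psi_j\otimes v)\|\le2\qquad\text{for }|\theta|\le1/(4K).
\]
Write $U(\theta)=\sum_mU_m\theta^m$. Then $U_1=\sum_iG_i$, and Cauchy's estimate gives $\|U_m(\Psi_j\otimes v)\|\le2(4K)^m$.

Bernstein's inequality states that $|f'(0)|\le L\max_{[-1,1]}|f|$ for real polynomials $f$ of degree at most $L$. By the Hahn--Banach theorem, there is a signed measure $\nu$ on $[-1,1]$, of total variation at most $L$, with $\int f\,d\nu=f'(0)$ for all such $f$. Set
\[
\widehat G=\frac{8K}{\mathrm i}\int U\Bigl(\frac{\mathrm iy}{8K}\Bigr)\,d\nu(y).
\]
The integrand is unitary, so $\|\widehat G\|\le8LK$. The Taylor terms of degree at most $L$ contribute exactly $U_1$. The others, applied to $\Psi_j\otimes v$, have total norm at most $8LK\sum_{m>L}2\cdot2^{-m}=16L2^{-L}K$. Take $\widehat Y$ to be the lower-left block of $\widehat G$.
\end{proof}

\subsection{Iterating the Bound}

\begin{proof}[Proof of Theorem~\ref{thm:deriv}]
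Normalize $\|W\|_*=1$. At the cost of a factor $q!$, it suffices to treat the terms of \eqref{eq:derivative} with $j_1<\dots<j_q$.

For $0\le\ell\le q$, define $Y_j^\ell$ as follows. Apply the tilde to the first $\ell$ slots of $W$, place them on $E_{j_1},\dots,E_{j_\ell}$, and sum over $j_1<\dots<j_\ell\le j$. The result acts on $E_{\le j}$ and on the $q-\ell$ remaining slots. Extend $\|\cdot\|_*$ to such operators by flattening only the remaining slots.

Fix an integer $L\ge1$, and put
\[
K_\ell=(9L)^\ell,\qquad \vartheta_0=0,\qquad
\vartheta_{\ell+1}=(2ab^2)^q\,\varrho_\ell,\qquad \varrho_\ell=16L2^{-L}+(2n)^q\vartheta_\ell .
\]
We claim that for all $\ell\le q$ and $j\le n$ there is a projector $Q_j^\ell$ on $E_{\le j}$ with
\begin{equation}\label{eq:induction}
\|Y_j^\ell Q_j^\ell\|_*\le K_\ell,\qquad \|(I-Q_j^\ell)\Psi_j\|\le\vartheta_\ell .
\end{equation}
For $\ell=0$, take $Q_j^0=I$.

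Assume the claim for $\ell$. Fix flattenings of slots $\ell+2,\dots,q$. These turn the slots into maps $\mathcal K\to\mathcal K'$, with $\dim\mathcal K\le r_0:=(ab^2)^q$. Let $\Delta_i$ be $Y_{i-1}^\ell$ with slot $\ell+1$ placed on $E_i$ and the later slots flattened. The corresponding flattening of $Y_j^{\ell+1}$ is $Y=\sum_{i\le j}\widetilde\Delta_i$.

Let $\Delta_i'=\Delta_iQ_{i-1}^\ell$. If slot $\ell+1$ is centered, these operators satisfy the hypotheses of Lemma~\ref{lem:martingale} with $K=K_\ell$, and we let $\widehat Y$ be the resulting operator. If the slot is plain, then $\|\Delta'_i\|\le K_\ell/n$, and we let $\widehat Y=\sum_i\widetilde\Delta_i'$. In both cases $\|\widehat Y\|\le8LK_\ell$.

The triangle inequality gives $\|\widetilde\Delta_i\|\le2^{\ell+1}n^\ell$. Also $\|(I-Q_{i-1}^\ell)\Psi_j\|\le\vartheta_\ell$, because the evolution after query $i-1$ is a contraction that commutes with $Q_{i-1}^\ell$. Therefore, for unit $v\in\mathcal K$,
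\[
\|(Y-\widehat Y)(\Psi_j\otimes v)\|\le16L2^{-L}K_\ell+(2n)^{\ell+1}\vartheta_\ell\le K_\ell\varrho_\ell .
\]

The operator $\widehat Y$ depends on the chosen flattenings, but we need one projector for all of them. Sum over the at most $3^q$ choices to define
\[
G=\sum_{\text{flattenings}}\tr_{\mathcal K}\bigl[(Y-\widehat Y)^\dagger(Y-\widehat Y)\bigr].
\]
This is a positive operator on $E_{\le j}$, and $\bra{\Psi_j}G\ket{\Psi_j}\le3^qr_0K_\ell^2\varrho_\ell^2$. Let $Q_j^{\ell+1}$ be its spectral projector for $[0,K_\ell^2/r_0]$. Markov's inequality gives
\[
\|(I-Q_j^{\ell+1})\Psi_j\|\le3^{q/2}r_0\varrho_\ell\le\vartheta_{\ell+1}.
\]
Every positive operator $O$ satisfies $O\le(\dim\mathcal K)\,\tr_{\mathcal K}(O)\otimes I$. So $\|(Y-\widehat Y)Q_j^{\ell+1}\|\le K_\ell$ for each choice of flattenings. It follows that $\|YQ_j^{\ell+1}\|\le9LK_\ell$, which proves \eqref{eq:induction}.

Finally, $\|Y_n^q\|\le(2n)^q$, so
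\[
\|Y_n^q\Psi_n\|\le(9L)^q+(2n)^q\vartheta_q,\qquad \vartheta_q\le16qL2^{-L}(4nab^2)^{q^2}.
\]
Taking $L=\lceil Cq^2\log(nab)\rceil$ makes $(2n)^q\vartheta_q\le1$. The theorem follows from \eqref{eq:derivative}.
\end{proof}

\subsection{Evaluating the Norm}

Let $P$ be an operator on $A$. A \emph{wiring} is an operator on $A^{\otimes q}$ whose $(x,y)$ entry is $\prod_u(F_u)_{x_{\pi(u)},y_u}$, where $\pi$ is a permutation and each $F_u$ is $I$ or $P$. We call $x_u$ and $y_u$ the row and column indices of slot $u$. An index is \emph{marked} if it appears in a factor $P$.

Let $\Sigma=\operatorname{diag}(1,-1,1,-1,\dots)$ on $B$, with last entry zero if $b$ is odd.

\begin{lemma}\label{lem:wiring}
Suppose $R=\gamma P$, with $\gamma\ge0$ and $0\le P\le4I$. Put $N=\min\{n,1/\gamma\}$. Partition the $q$ slots into pairs and singles. Let $W$ be a wiring, tensored with $S$ on each pair and with $\Sigma$ or $I$ on each single. Declare the singles carrying $I$ plain, and all other slots centered. Then $\|W\|_*$ is at most $4^q$ times the product of the following factors:
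\begin{itemize}
\item $\sqrt n$ for each single carrying $\Sigma$, and $n$ for each single carrying $I$;
\item $2n$ for each pair. If a pair has both a marked row index and a marked column index, its factor may be replaced by $\max\{\sqrt{nN},\,n/b,\,2\sqrt n\}$.
\end{itemize}
\end{lemma}

\begin{proof}
Every flattening of $W$ is a tensor product of an $A$-part and a $B$-part. In the $A$-part, a column flattening inserts $w$ at the column index of its slot, and a row flattening inserts $w$ at the row index. The norm of the $A$-part is the product of the norms of the weighted factors $F_u$. We have
\[
\|w\|\le\sqrt n,\qquad \|Pw\|=\|wP\|\le4\sqrt N,\qquad \|wPw\|\le4N .
\]
So, apart from an overall $4^q$, each weight costs at most $\sqrt n$, and at most $\sqrt N$ if it is at a marked index.

The $B$-part of a single has norm at most $1$. By \eqref{eq:S}, the $B$-part of a pair has norm at most $2$ if both flattenings are $\mathrm{op}$, norm $1/b$ if one is $\mathrm{col}$ and the other is $\mathrm{row}$, and norm at most $1$ otherwise.

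Thus a pair costs at most $n/b$ when flattened by one $\mathrm{col}$ and one $\mathrm{row}$, and at most $2\sqrt n$ when some flattening is $\mathrm{op}$. Two column flattenings cost at most $n$, and at most $\sqrt{nN}$ if a column index is marked. The same holds for rows.
\end{proof}

\section{Lower Bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $0<\eps\le\eps_0$. Every tester that $\eps$-certifies $\dep$ makes $\widetilde\Omega((a^{5/3}b+a^2)/\eps^2)$ queries. If distance is measured by the trace norm between Choi states, it makes $\widetilde\Omega(ab/\eps^2)$ queries.
\end{theorem}

We define two random perturbations in Section~\ref{sec:instances}. We expand their average acceptance probability in Section~\ref{sec:expansion}, and bound the terms in Section~\ref{sec:terms}. Section~\ref{sec:lower-final} completes the proof.

\subsection{The Hard Instances}\label{sec:instances}

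Let $0<\eta\le1/64$, and set
\[
\Lambda=\log(ab/\eta),\qquad \zeta=c_0\Lambda^{-10},
\]
where $c_0$ is a sufficiently small universal constant. Until Section~\ref{sec:lower-final}, assume $a\ge\zeta^{-2}$. Let $X$ be as in Section~\ref{sec:gauss}, and put $P=XX^\dagger$.

\paragraph{Instance I: A Hidden Subspace.}
Choose $k$ with $a^{1/3}\le k\le a/16$ and $kb^2\ge a/16$. Let $H$ be as in Section~\ref{sec:gauss}. Set
\[
n=\Bigl\lfloor\frac{\zeta^2a^2b}{k\eta^2}\Bigr\rfloor,\qquad \gamma=\frac{\zeta a}{nk},\qquad O=-\gamma I_B,\qquad M'=I+XHX^\dagger .
\]
Our assumptions imply $n\ge a/k$, and hence $\gamma\le\zeta\le1/64$.

\paragraph{Instance II: A Hidden Vector.}
Set
\[
k=1,\qquad H=0,\qquad n=\lfloor\zeta^2a^2/\eta^2\rfloor,\qquad\gamma=0,\qquad O=\eta\Sigma,\qquad M'=I+P\otimes O .
\]

In both instances, define
\begin{equation}
M_t=I+t\,(XHX^\dagger+P\otimes O),\qquad 0\le t\le1 .
\end{equation}
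Let $\chi$ be the product of two piecewise linear cutoffs. The first decreases from $1$ to $0$ as $\|X\|$ goes from $3/2$ to $2$. The second does so as $\|H\|$ goes from $6\eta$ to $7\eta$.

On the support of $\chi$ we have $P\le4I$ and $\|M_t-I\|\le1/2$. There, $M_t$ is admissible with $R=t\gamma P$, the map $\Phi_{M'}$ is a channel, and $M'\ge M_1\ge0$. By Fact~\ref{fact:gauss}, $\chi=1$ and $\nabla\chi=0$ outside an event of probability $C\exp(-ca^{1/3})$.

\begin{proposition}\label{prop:main}
In either instance, every $n$-query tester satisfies $\E[\chi\,p(M')]\ge p(I)-0.03$.
\end{proposition}

Let $F(t)=\E[\chi\,p(M_t)]$. Monotonicity of $p$ gives $\E[\chi\,p(M')]\ge F(1)$, and $F(0)\ge p(I)-0.01$. So it suffices to prove
\begin{equation}\label{eq:goal}
|tF'(t)|\le0.02\,t\qquad\text{for }0<t\le1 .
\end{equation}
We fix $t$ for the next two subsections. Note that $\log(nab)=\bigo(\Lambda)$.

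\subsection{Expansion into Diagrams}\label{sec:expansion}

A \emph{diagram} $\Gamma$ consists of $q$ slots, a partition of the slots into \emph{blocks} of size two (pairs) or one (singles), and a set of directed edges between slots. Loops are allowed. At most one edge enters and at most one edge leaves each slot. The edges therefore divide the slots into cycles, \emph{open paths} having at least one edge, and \emph{isolated} slots. In Instance~II, all blocks are singles.

We associate an operator $W_\Gamma$ on $E^{\otimes q}$ with $\Gamma$. Start from the matrix entry
\[
(P^{\otimes q})_{x,y}=\sum_{l_1,\dots,l_q}\prod_uX_{x_ul_u}\overline X_{y_ul_u}.
\]
For each edge $u\to u'$, replace the product $X_{x_ul_u}\overline X_{y_{u'}l_{u'}}$ by its expectation $\delta_{x_uy_{u'}}\delta_{l_ul_{u'}}/a$. Multiply the resulting operator on the left by $\swap_A$ on each pair. Finally, tensor with $t^2\kappa S$ on each pair and $tO$ on each single. Set
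\[
\val(\Gamma)=\E\bigl[\chi\,\partial^qp(M_t)[W_\Gamma]\bigr].
\]

Suppose $\Gamma$ has $e$ edges and $z$ cycles. Summing over the indices $l_u$ gives a factor $k$ for each cycle, and an entry of $P$ for each open path or isolated slot. Thus
\begin{equation}\label{eq:Apart}
\text{the $A$-part of $W_\Gamma$ is $a^{-e}k^z$ times a wiring.}
\end{equation}
A pair containing an isolated slot has both a marked row index and a marked column index.

\begin{lemma}\label{lem:expand}
The following identities hold up to an additive error of at most $t\,(nab)^{Cq}\exp(-ca^{1/3})$, where $q=1$ in (i).
\begin{enumerate}
\item[(i)] $tF'(t)$ is the sum of the values of the diagrams with one block and no edges.
\item[(ii)] Suppose $\Gamma$ has $q$ slots and no edge leaves the slot $u$. Then $\val(\Gamma)=\sum_{\Gamma'}\val(\Gamma')$, where $\Gamma'$ is obtained by adding an edge $u\to u'$. Here $u'$ is an existing slot with no entering edge, a new single, or (in Instance~I) the first slot of a new pair.
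\end{enumerate}
\end{lemma}

\begin{proof}
For (i), we have
\[
tF'(t)=\E\bigl[\chi\,\partial p(M_t)[\,P\otimes tO+tXHX^\dagger]\bigr].
\]
The first summand gives the single. In the second, integrate by parts in $H$. When the derivative falls on $p$, it creates a second slot. By \eqref{eq:cov}, the two slots carry
\[
t^2\,\E_H\bigl[(XHX^\dagger)^{\otimes2}\bigr]=\swap_A(P\otimes P)\otimes t^2\kappa S,
\]
which is the pair.

For (ii), the factor $X_{x_ul_u}$ is still present in $W_\Gamma$. Apply the identity $\E[X_{xl}f]=a^{-1}\E[\partial f/\partial\overline X_{xl}]$ to it. If the derivative falls on a remaining factor $\overline X$ of $W_\Gamma$, we obtain an edge to an existing slot. If it falls on $M_t$, we obtain an edge to a new slot carrying $P\otimes tO+tXHX^\dagger$. The first summand is a new single. The second becomes a new pair after integrating by parts in $H$ as in (i), because $W_\Gamma$ does not depend on $H$.

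The only other terms are those in which a derivative falls on the Lipschitz function $\chi$. They vanish outside an event of probability $C\exp(-ca^{1/3})$. To bound them, expand all operators in matrix units. On the support of $\chi$, the entries of $X$ are at most $2$ in modulus. By \eqref{eq:derivative}, $\partial^{q'}p(M_t)$ is at most $(2n)^{q'}$ in modulus on a tensor product of matrix units, and here $q'\le q+1$. The factor $1/\eta$ from differentiating $\chi$ in $H$ comes with a variance proportional to $\eta^2$. Every term also contains a factor $t$. So the integrands are at most $t(nab)^{Cq}$.
\end{proof}

Let $m_0=\lceil\log_2a\rceil\ge2$. Start from (i) and apply (ii) repeatedly, choosing $u$ by the following rule:
\begin{quote}
If the diagram has an open path, choose its last slot. Otherwise choose an isolated slot.
\end{quote}
Stop when every slot lies on a cycle, in which case the diagram is \emph{closed}, or when the diagram has $m_0$ blocks. Call the diagrams at which we stop \emph{terminal}. They have three properties.
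\begin{enumerate}
\item[(a)] There is at most one open path. Indeed, once an open path exists, each step extends it or closes it.
\item[(b)] The edges connect all the blocks.
\item[(c)] Every block contains a slot that is not isolated.
\end{enumerate}
A diagram with $m$ blocks is reached in at most $2m$ steps, each having at most $2m+2$ outcomes. So the expansion contains at most $(Cm^2)^m$ diagrams with $m$ blocks, counted with multiplicity. The accumulated error from Lemma~\ref{lem:expand} is at most
\begin{equation}\label{eq:errors}
t\exp(C\Lambda^2-ca^{1/3})\le0.01\,t,
\end{equation}
because $a\ge c_0^{-2}\Lambda^{20}$ and $c_0$ is small.

\subsection{Bounding the Terms}\label{sec:terms}

\begin{lemma}\label{lem:count}
Let $\Gamma$ be a terminal diagram with $m$ blocks. On the support of $\chi$,
\[
\|W_\Gamma\|_*\le\begin{cases}t\,(64\zeta)^m&\text{if $\Gamma$ is closed},\\ ta\,(64\zeta)^m&\text{in general}.\end{cases}
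\]
\end{lemma}

\begin{proof}
Let $\Gamma$ have $g$ pairs, $g'$ singles, $f$ isolated slots and $o\in\{0,1\}$ open paths. Then $q=2g+g'\le2m$ and $e=q-f-o$. By (c), $f\le g$, and exactly $f$ pairs contain an isolated slot.

In Instance~II, \eqref{eq:Apart} and Lemma~\ref{lem:wiring} give
\[
\|W_\Gamma\|_*\le4^ma^{-(m-o)}(t\eta\sqrt n)^m\le t\,a^o(4\zeta)^m .
\]

Now consider Instance~I. Deleting one edge from each cycle leaves the blocks connected, so $e-z\ge m-1$. Hence
\begin{equation}\label{eq:euler}
a^{-e}k^z\le k^{1-m}(k/a)^{2g+g'-f-o}.
\end{equation}
Apply Lemma~\ref{lem:wiring} with $t\gamma$ in place of $\gamma$, so that $N\le nk/(t\zeta a)$. Since $kb^2\ge a/16$ and $n\ge a/k$, the factor for a pair with an isolated slot satisfies
\[
\max\{\sqrt{nN},\,n/b,\,2\sqrt n\}\le\frac{4n}{\sqrt{t\zeta}}\sqrt{\frac ka}.
\]
The factor for any other pair is at most $4n/\sqrt{t\zeta}$. Including the coefficients $t^2\kappa$ and $t\gamma$, and using \eqref{eq:euler}, we get
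\[
\|W_\Gamma\|_*\le4^q\,k\Bigl(\frac ak\Bigr)^{o+f/2}\left(\frac{4t\kappa nk}{a^2\sqrt\zeta}\right)^{g}\left(\frac{t\gamma n}{a}\right)^{g'}.
\]
Our parameters satisfy $\kappa nk/a^2\le\zeta^2/k$ and $\gamma n/a=\zeta/k$. The condition $k\ge a^{1/3}$ says precisely that $\sqrt{a/k}\le k$. Therefore
\[
\|W_\Gamma\|_*\le t\,(64\zeta)^m\,k^{1+f-m}(a/k)^o .
\]
A closed diagram has $f=o=0$. In general $f\le m$ and $o\le1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
A terminal diagram with $m$ blocks has $q\le2m=\bigo(\Lambda)$ slots. Theorem~\ref{thm:deriv}, applied for each $X$ and $H$, bounds its value by $(C\Lambda^8)^m$ times the bound of Lemma~\ref{lem:count}. There are at most $(C\Lambda^2)^m$ such diagrams. Those that are not closed have $m=m_0$. For small enough $c_0$, the absolute values of the terminal diagrams therefore sum to at most
\[
t\sum_{m\ge1}400^{-m}+ta\,400^{-m_0}\le0.01\,t .
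\]
Together with \eqref{eq:errors}, this proves \eqref{eq:goal}.
\end{proof}

\subsection{Proof of the Lower Bound}\label{sec:lower-final}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We first check that the instances are far from $\dep$. With probability at least $0.99$, the events of Fact~\ref{fact:gauss} hold (only the one concerning $X$ is needed in Instance~II). Then in Instance~I,
\[
\|M'-I\|_1\ge\frac14\|H\|_1\ge\frac{\|H\|_2^2}{4\|H\|}\ge\frac{\eta kb}{48}.
\]
In Instance~II, $\|M'-I\|_1\ge\eta b/6$, so the same bound holds. Recall that $J(\Phi_{M'})-J(\dep)=(M'-I)^{\mathsf T}/b$. In \eqref{eq:diamond}, take $\omega$ maximally mixed on the range of $\overline X$. We obtain
\begin{equation}\label{eq:far}
\|\Phi_{M'}-\dep\|_\diamond\ge\frac\eta{48},\qquad
\frac1a\|J(\Phi_{M'})-J(\dep)\|_1\ge\frac{\eta k}{48a}.
\end{equation}
A correct $n$-query tester at either of these distances would have $p(I)\ge2/3$ and $\E[\chi\,p(M')]\le1/3+0.01$. This contradicts Proposition~\ref{prop:main}. A tester making fewer than $n$ queries can be padded with unused ones, so more than $n$ queries are needed.

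For diamond distance, take $\eta=48\eps$. If $b\ge a^{1/3}$, use Instance~I with $k=\lceil a^{1/3}\rceil$. This gives $\widetilde\Omega(a^{5/3}b/\eps^2)$, and here $a^{5/3}b\ge a^2$. If $b<a^{1/3}$, use Instance~II. This gives $\widetilde\Omega(a^2/\eps^2)$, and here $a^2>a^{5/3}b$.

For the distance between Choi states, take $\eta=1536\eps$ and use Instance~I with $k=\lceil a/32\rceil$. This gives $\widetilde\Omega(ab/\eps^2)$.

It remains to treat $a<\zeta^{-2}$. A query to the channel $\rho\mapsto\tr(\rho)\sigma$ can be simulated with one copy of $\sigma$. In both distances, this channel is at distance $\|\sigma-I/b\|_1$ from $\dep$. Fact~\ref{fact:states} gives a lower bound of $\Omega(b/\eps^2)$. This suffices, since $a$ is now at most polylogarithmic in $ab/\eps$.
\end{proof}

\section{Upper Bound}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Let $0<\eps\le1$. Every channel $\Phi_0$ can be $\eps$-certified by a collective measurement on $\widetilde\bigo((a^{5/3}b+a^2\sqrt b)/\eps^2)$ copies of the Choi state of $\Phi$. If $\Phi_0=\dep$, then $\widetilde\bigo((a^{5/3}b+a^2)/\eps^2)$ copies suffice.
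\end{theorem}

In this section, write $J=J(\Phi)$, $J_0=J(\Phi_0)$ and $\Delta=J-J_0$. Set
\[
\eps_1=\frac{\eps}{1+\ln a},\qquad \eps_2=\frac{\eps_1}{2(2+\log_2(ab))^2}.
\]

\subsection{Nets and Bucketing}

For each $k$, fix an $\eps_1/(8a)$-net, in operator norm, of the rank-$k$ projectors on $A$. A volume argument for isometries $\C^k\to A$ gives such a net of size at most $(Ca/\eps_1)^{2ak}$.

For a rank-$k$ projector $P$, the operator $PJ_0P$ on $\operatorname{range}(P)\otimes B$ has trace $k$. Its \emph{buckets} are its nonzero spectral projectors for the intervals $[0,1/b]$ and $(2^{i-1}/b,2^i/b]$, $i\ge1$. There are at most $2+\log_2(ab)$ of them. The \emph{level} $s$ of a bucket $\Pi$ is the right endpoint of its interval, and its \emph{size} is $D_\Pi=\lfloor2k/s\rfloor$. We have
\begin{equation}\label{eq:bucket}
s\ge1/b,\qquad \operatorname{rank}\Pi\le D_\Pi,\qquad k\le sD_\Pi\le2k,\qquad \|\Pi J_0\Pi\|\le s,\qquad \tr(\Pi J)\le k .
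\end{equation}

\begin{definition}
A \emph{window} of ranks $k_1\le k_2$ consists of net projectors $P_1,P_2$ of these ranks, together with a bucket $\Pi_i$ of each $P_i$. It is a \emph{witness} if $\|\Pi_1\Delta\Pi_2\|_1\ge\eps_2\sqrt{k_1k_2}$.
\end{definition}

\begin{lemma}\label{lem:cases}
Let $K\ge1$. If $\|\Phi-\Phi_0\|_\diamond\ge\eps$, then at least one of the following holds:
\begin{enumerate}
\item $\|\Delta\|_2^2\ge\eps_1^2K/b$.
\item Some window with $k_2\le K$ is a witness.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\omega$ attain \eqref{eq:diamond}, with eigenvalues $\omega_1\ge\dots\ge\omega_a$. Write $\sqrt\omega=\sum_kc_kP^{(k)}$, where $c_k\ge0$ and $P^{(k)}$ projects onto the first $k$ eigenvectors. By Cauchy--Schwarz,
\[
\sum_kc_k\sqrt k=\sum_k\sqrt{\omega_k}\,(\sqrt k-\sqrt{k-1})\le\sqrt{1+\ln a}.
\]
The triangle inequality now yields $k_1\le k_2$ with $\|P^{(k_1)}\Delta P^{(k_2)}\|_1\ge\eps_1\sqrt{k_1k_2}$. This operator has rank at most $k_1b$, so $\|\Delta\|_2^2\ge\eps_1^2k_2/b$. If $k_2>K$, we are in Case~1.

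Otherwise, replace both projectors by their nearest net points. Since $\|\Delta\|_1\le2a$, the trace norm decreases by at most $\eps_1/2$. Split both sides into buckets and choose the pair with the largest trace norm. This gives a witness.
\end{proof}

\subsection{Mixedness Testing with Few False Alarms}

There are exponentially many windows, so each must be tested with an exponentially small false-alarm probability. For a state $\rho$ on $\C^D$, let $h(\rho)=\|\sqrt\rho-I/\sqrt D\|_2^2$.

\begin{lemma}\label{lem:mixedness}
Let $0<h\le1$, $\tau\ge1$ and $N\ge C(D\sqrt\tau+\tau)/h$. There is a test on $N$ copies that rejects $I/D$ with probability at most $e^{-\tau}$, and rejects every $\rho$ satisfying $h(\rho)\ge h$ with probability at least $0.9$.
\end{lemma}

\begin{proof}
Put $\nu=h/(6D)$ and $r=10^4(1/\nu+N/D)$. Perform weak Schur sampling, and reject if
\[
\mathcal L(\lambda):=\frac{\prod_{\square\in\lambda}(r+\operatorname{content}(\square))}{\prod_{j=1}^N r_j}\ge e^\tau,\qquad\text{where } r_j=r+\frac{j-1}D .
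\]
For integer $r$, this is the likelihood ratio of the induced ensemble of \cite{ZS01} against $I/D$. All factors are positive. By Fact~\ref{fact:jucys}, the mean of the numerator under $I/D$ is $D^{-N}\sum_\pi(rD)^{\mathrm{cycles}(\pi)}=\prod_jr_j$. Markov's inequality gives the false-alarm bound.

\emph{Reduction to bounded eigenvalues.}
Moving a box to a higher row increases its content. So $\mathcal L$ is monotone under majorization. By Fact~\ref{fact:coupling}, we may replace the sorted spectrum $\alpha$ of $\rho$ by any distribution that it majorizes.

Let $x_i=D\alpha_i-1\ge-1$, with partial sums $S_m$. Then $\sum_i\min\{x_i^2,|x_i|\}\ge Dh$. Let $y$ be the vector with partial sums $\min\{S_m,m\}$. These are concave in $m$, so $y$ is sorted and majorized by $x$. Also $y_i\le1$.

Let $m<D$ be the largest nonnegative integer with $S_m\ge m$. If $m=0$, then $y=x$. Otherwise $y_i=1$ for $i\le m$, and $y_i=x_i$ for $i>m+1$, while
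\[
\sum_{i\le m+1}|x_i|\le S_{m+1}+2(m+1)\le6m .
\]
In both cases $\sum_iy_i^2\ge Dh/6$. After scaling $y$ down, we may therefore assume that
\[
\|\rho\|\le2/D,\qquad \|\rho-I/D\|_2^2=\nu .
\]

\emph{The rejection probability.}
Let $g_{ij}=\swap_{ij}-1/D$ and $Y_j=r_j^{-1}\sum_{i<j}g_{ij}$. The $Y_j$ commute, so we may regard them as classical random variables, and $\mathcal L=\prod_j(1+Y_j)$. All contents are at least $-D$, so $Y_j\ge-1/2$. It follows that
\[
\ln\mathcal L\ge\sum_jY_j-\sum_jY_j^2 .
\]
We have $\E g_{ij}=\nu$ and $\E g_{ij}^2\le1$. Two of the $g_{ij}$ with disjoint indices are uncorrelated. The product of two that share exactly one index has mean $\tr\rho(\rho-I/D)^2\le2\nu/D$.

Put $u=N^2\nu/r$. Since $r\le r_j\le2r$, we get $\E\sum_jY_j\ge u/8$. Both $\operatorname{Var}(\sum_jY_j)$ and $\E\sum_jY_j^2$ are at most
\[
\frac{N^2+2N^3\nu/D}{r^2}\le2\cdot10^{-4}\,u .
\]
Our assumption on $N$ gives $u\ge c\min\{N^2\nu^2,ND\nu\}\ge32\tau$. By Chebyshev's and Markov's inequalities, with probability at least $0.9$ we have both $\sum_jY_j\ge u/16$ and $\sum_jY_j^2\le u/32$. Then $\ln\mathcal L\ge\tau$.
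\end{proof}

\subsection{Proof of the Upper Bound}

\begin{lemma}\label{lem:window}
Fix a window and $\tau\ge1$. Suppose that
\begin{equation}\label{eq:window}
n\ge\frac{Ca}{\eps_2^2}\Bigl(b\sqrt\tau+\frac\tau{k_1}\Bigr).
\end{equation}
There is a test on $2n$ Choi states that rejects with probability at most $e^{-\tau}$ if $\Phi=\Phi_0$, and with probability at least $0.8$ if the window is a witness. If $\Phi_0=\dep$, then $k_1$ may be replaced by $k_2$ in \eqref{eq:window}.
\end{lemma}

\begin{proof}
Let $s_i$ and $D_i$ be the level and size of $\Pi_i$. Put
\[
s=\max\{s_1,s_2\},\qquad D=D_1+D_2,\qquad D_*=\min\{D_1,D_2\}.
\]
Embed the range of $\Pi_i$ in $\C^{D_i}$, and define a contraction $F:A\otimes B\to\C^{D_1}\oplus\C^{D_2}$ by $Fv=2^{-1/2}(\Pi_1v,\Pi_2v)$. The norm of a positive block matrix is at most the sum of the norms of its diagonal blocks, so $FJ_0F^\dagger\le sI$. Consider
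\[
\xi=FJF^\dagger+(2sI-FJ_0F^\dagger)=2sI+F\Delta F^\dagger .
\]
The term in parentheses is positive and known to the tester. By \eqref{eq:bucket}, the diagonal blocks satisfy $\tr\xi_{ii}\le3sD_i$, and $sD\le\tr\xi\le3sD$.

\emph{The test.}
Take a Poisson number of Choi states, with mean $n$. Apply to each a measurement having Kraus operator $F$, and keep those that give this outcome. Add copies of the normalization of $2sI-FJ_0F^\dagger$, their number being Poisson with mean $(n/a)\tr(2sI-FJ_0F^\dagger)$. Shuffle all the copies. Their total number $N$ is Poisson with mean $(n/a)\tr\xi$. Given $N$, their joint state is $\rho^{\otimes N}$, where $\rho=\xi/\tr\xi$.

Accept if more than $2n$ Choi states were requested, or if $N<nsD/(2a)$. Otherwise run the test of Lemma~\ref{lem:mixedness} with
\[
h=\frac{\eps_2^2k_1k_2}{144s^2DD_*}\le1 .
\]
That lemma applies provided
\[
n\ge\frac{Ca\,sD_*(D\sqrt\tau+\tau)}{\eps_2^2k_1k_2}.
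\]
By \eqref{eq:bucket}, $sD_*D\le2sD_1D_2\le8k_1k_2b$ and $sD_*\le2k_2$. So \eqref{eq:window} suffices. For $\dep$, both levels equal $1/b$, which gives the stronger bound $sD_*\le2k_1$.

\emph{Correctness.}
If $\Phi=\Phi_0$, then $\rho=I/D$, and the false-alarm bound follows.

Suppose the window is a witness. Put $\mu=\tr\xi/D\le3s$ and $G=\sqrt\xi-\sqrt\mu I$. Let $Q_i$ project onto $\C^{D_i}$. Then
\[
\xi_{12}=\sqrt\mu\,Q_1GQ_2+Q_1\sqrt\xi\,GQ_2 .
\]
H\"older's inequality gives
\[
\|\xi_{12}\|_1\le\bigl(\sqrt{\mu D_1}+\sqrt{\tr\xi_{11}}\bigr)\|G\|_2\le\sqrt{12sD_1}\,\|G\|_2 .
\]
By symmetry, this also holds with $D_2$ in place of $D_1$. On the other hand, $\|\xi_{12}\|_1=\frac12\|\Pi_1\Delta\Pi_2\|_1\ge\frac12\eps_2\sqrt{k_1k_2}$. Hence $h(\rho)=\|G\|_2^2/\tr\xi\ge h$.

For large $C$, Chebyshev's inequality bounds the probability of each of the two early acceptances by $0.05$. So the test rejects with probability at least $0.8$.
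\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $K\ge1$. We test for the two cases of Lemma~\ref{lem:cases} on separate copies, and reject if either test rejects.

In Case~1, the Choi states are at squared Hilbert--Schmidt distance at least $\eps_1^2K/(a^2b)$. By Fact~\ref{fact:states}, $\widetilde\bigo(a^2b/(K\eps^2))$ copies suffice.

For Case~2, apply Lemma~\ref{lem:window} to every window with $k_2\le K$, using $\tau=Cak_2\log(2ab/\eps)$ and a common value of $n$. Let $T_i$ be the rejecting effects of these tests. For large $C$, our bound on the sizes of the nets shows that their false-alarm probabilities sum to at most $10^{-6}$.

Let $Q$ be the spectral projector of $\sum_iT_i$ for eigenvalues at least $10^{-4}$. Measure $Q$, and reject on that outcome. If $\Phi=\Phi_0$, Markov's inequality bounds the rejection probability by $0.01$. Now suppose window $i$ is a witness, and let $\sigma=(J/a)^{\otimes2n}$. Since $\|\sqrt{T_i}(I-Q)\|\le0.01$,
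\[
\sqrt{0.8}\le\|\sqrt{T_i}\sqrt\sigma\|_2\le\sqrt{\tr(Q\sigma)}+0.01 .
\]
So the rejection probability exceeds $3/4$.

The total number of copies is
\begin{equation}
\widetilde\bigo\left(\frac1{\eps^2}\Bigl(\frac{a^2b}K+a^{3/2}b\sqrt K+a^2K\Bigr)\right).
\end{equation}
Taking $K=\min\{a^{1/3},\sqrt b\}$ proves the general bound. For $\dep$, the term $a^2K$ is replaced by $a^2$, and we take $K=a^{1/3}$.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} together give Theorems~\ref{thm:main} and~\ref{thm:general}. The lower bound in Theorem~\ref{thm:choi} is part of Theorem~\ref{thm:lower}. Its upper bound is the known consequence of Fact~\ref{fact:states}: Choi states that are $\eps$-far in trace norm are $\eps/\sqrt{ab}$-far in Hilbert--Schmidt norm.

\begin{thebibliography}{BLNvH25}

\bibitem[AS17]{AS17} G.~Aubrun and S.~Szarek. \emph{Alice and Bob Meet Banach}. American Mathematical Society, 2017.

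\bibitem[BLNvH25]{BLNvH25} A.~Bandeira, K.~Lucca, P.~Nizi\'c-Nikolac, and R.~van Handel. Matrix chaos inequalities and chaos of combinatorial type. In \emph{STOC}, 2025.

\bibitem[BOW19]{BOW19} C.~B\u{a}descu, R.~O'Donnell, and J.~Wright. Quantum state certification. In \emph{STOC}, 2019.

\bibitem[CHLL22]{CHLL22} S.~Chen, B.~Huang, J.~Li, and A.~Liu. Tight bounds for quantum state certification with incoherent measurements. In \emph{FOCS}, 2022.

\bibitem[CLO22]{CLO22} S.~Chen, J.~Li, and R.~O'Donnell. Toward instance-optimal state certification with incoherent measurements. In \emph{COLT}, 2022.

\bibitem[CWZ26]{CWZ26} K.~Chen, Q.~Wang, and Z.~Zhang. Strict hierarchy for quantum channel certification to unitary. arXiv:2604.26900, 2026.

\bibitem[CZY26]{CZY26} K.~Chen, Z.~Zhang, and N.~Yu. Optimal lower bound for quantum channel tomography in away-from-boundary regime. arXiv:2601.10683, 2026.

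\bibitem[FFGO23]{FFGO23} O.~Fawzi, N.~Flammarion, A.~Garivier, and A.~Oufkir. Quantum channel certification with incoherent measurements. In \emph{COLT}, 2023.

\bibitem[GJD26]{GJD26} H.~Ghosh, A.~Jackson, and A.~Datta. Lower bounds for testing the completely depolarizing channel. arXiv:2611.20366, 2026.

\bibitem[HLM17]{HLM17} A.~Harrow, C.~Lin, and A.~Montanaro. Sequential measurements, disturbance and property testing. In \emph{SODA}, 2017.

\bibitem[HP93]{HP93} U.~Haagerup and G.~Pisier. Bounded linear operators between $C^*$-algebras. \emph{Duke Mathematical Journal}, 71, 1993.

\bibitem[JO26]{JO26} S.~Jeon and C.~Oh. On the query complexity of unitary channel certification. \emph{npj Quantum Information}, 12:2, 2026.

\bibitem[Juc74]{Juc74} A.-A.~Jucys. Symmetric polynomials and the center of the symmetric group ring. \emph{Reports on Mathematical Physics}, 5, 1974.

\bibitem[JX03]{JX03} M.~Junge and Q.~Xu. Noncommutative Burkholder/Rosenthal inequalities. \emph{Annals of Probability}, 31, 2003.

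\bibitem[KKP96]{KKP96} A.~Khorunzhy, B.~Khoruzhenko, and L.~Pastur. Asymptotic properties of large random matrices with independent entries. \emph{Journal of Mathematical Physics}, 37, 1996.

\bibitem[MB25]{MB25} A.~A.~Mele and L.~Bittel. Optimal learning of quantum channels in diamond distance. arXiv preprint, 2025.

\bibitem[OW15]{OW15} R.~O'Donnell and J.~Wright. Quantum spectrum testing. In \emph{STOC}, 2015.

\bibitem[OW16]{OW16} R.~O'Donnell and J.~Wright. Efficient quantum tomography. In \emph{STOC}, 2016.

\bibitem[OWa25]{OWa25} R.~O'Donnell and C.~Wadhwa. Instance-optimal quantum state certification with entangled measurements. arXiv:2507.06010, 2025.

\bibitem[RAS+24]{RAS24} G.~Rosenthal, H.~Aaronson, S.~Subramanian, A.~Datta, and T.~Gur. Quantum channel testing in average-case distance. arXiv preprint, 2024.

\bibitem[Wat18]{Wat18} J.~Watrous. \emph{The Theory of Quantum Information}. Cambridge University Press, 2018.

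\bibitem[ZS01]{ZS01} K.~\.Zyczkowski and H.-J.~Sommers. Induced measures in the space of mixed quantum states. \emph{Journal of Physics A}, 34, 2001.

\end{thebibliography}
\end{document}
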